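# A SHARP DIMENSION THRESHOLD FOR SAFEGUARDED KERNEL-FUNCTION INTERIOR-POINT METHODS ON DISCRETIZED REGULAR SEMI-INFINITE PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study large-update kernel-function methods on the linear optimization problems obtained from a fixed regular semi-infinite program by imposing its constraints at $n$ quasi-uniform points of a closed $d$-dimensional manifold. The line search keeps the ratios of the complementarity products bounded, and constants may depend on the semi-infinite program. For $d=1$ we prove an $O(\log^3(1/\varepsilon))$ iteration bound that is independent of $n$. For $d\ge2$, suppose that an explicit integral is nonzero and that the proximity threshold is at most a small multiple of $n$. Then one reduction of the barrier parameter by a constant factor takes $\Omega(\sqrt n/\log n)$ iterations if $d=2$, and $\Omega(n^{1/d})$ if $d\ge3$. More generally, for a regularized centering equation $xs^p=\mu$, and under the same assumptions, a bound that is polylogarithmic in $1/\varepsilon$ and independent of $n$ holds exactly when $2p\ge d+1$.

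## 1. INTRODUCTION

We are concerned with the linear optimization (LO) problem

$$\min\{c^Tx:\ Ax=b,\ x\ge0\},\tag{P}$$

where $A\in\mathbb R^{m\times n}$, and with its dual

$$\max\{b^Ty:\ A^Ty+s=c,\ s\ge0\}.\tag{D}$$

Small-update interior-point methods (IPMs) solve this pair in $O(\sqrt n\log(n/\varepsilon))$ iterations. For large-update methods, Peng et al. [11] obtained $O(\sqrt n\log n\log(n/\varepsilon))$ with self-regular kernel functions, and Bai et al. [1] gave a general scheme of analysis. Kheirfam and Moslemi [7] proved the bound $O(n^{3/4}\log(n/\varepsilon))$ for the kernel

$$\psi(t)=t^2-2t+\frac1{\sin(\pi t/(1+t))},\tag{1}$$

whose barrier term has a simple pole at zero. All these bounds grow like a power of $n$, while observed iteration counts usually grow very slowly.

To see whether the dependence on $n$ is real, one can fix a semi-infinite program and refine its discretization. Todd [14] and Tunçel and Todd [16] examined which ingredients of IPMs have a limit under this process. Powell [12] used such discretizations to show that Karmarkar's algorithm can be slow.

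Lower bounds for path-following methods have relied on specially built instances. Todd and Ye [15] showed that a constant-factor reduction of the duality gap can take $\Omega(n^{1/3})$ iterations. Deza et al. [4] came within logarithmic factors of $\sqrt n$, using highly redundant Klee–Minty cubes of growing dimension. Dunagan et al. [5] asked for polynomial lower bounds on well-conditioned problems.

In this paper we show that, for regular semi-infinite programs, the deciding quantity is the dimension $d$ of the index set. We analyze the algorithm of [7] for a class of kernels that includes (1). Its default step is replaced by a line search that keeps the ratios of the complementarity products bounded. We also allow a centering exponent $p\ge1$. The value $p=1$ gives the usual central path, while $p=2$ puts a regularized simple pole into the barrier that defines the path. On quasi-uniform meshes of a closed manifold, we obtain the following iteration counts.

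| Range | Iterations | Case $p=1$ |
|---|---|---|
| $2p>d+1$ | $O(\log(1/\varepsilon))$ | |
| $2p=d+1$ | $O(\log^3(1/\varepsilon))$ | $d=1$ |
| $d<2p<d+1$ | $\Omega(n^{(d+1-2p)/d})$ | |
| $2p=d$ | $\Omega(n^{1/d}/\log n)$ | $d=2$ |
| $2p<d$ | $\Omega(n^{1/d})$ | $d\ge3$ |

The constants depend on the semi-infinite program. The upper bounds use a proximity threshold proportional to $n$. The lower bounds require that this threshold be at most a small multiple of $n$, that an integral called the *drift* be nonzero, and that $\varepsilon$ be small enough. For $p=1$, an accuracy of order $1/\log n$ suffices when $d=2$, and a constant accuracy suffices when $d\ge3$.

For $p=1$ the lower bounds also hold for every polygonal path in the usual Euclidean neighborhood of the central path. Thus the classical $\sqrt n$ is nearly attained by an ordinary two-variable problem on a uniform grid. It is also nearly attained by a well-conditioned three-variable problem with independent random constraints. Passing to $p=2$ removes the power of $n$ in both examples.

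Two of the underlying ideas are known. In maximum entropy estimation, the minimizer of an integrated logarithmic barrier can reach the boundary in dimension three; see [2]. Inverse barriers go back to Carroll [3], and barriers of higher order have been used to obtain strict feasibility in optimal control [13]; see also [8]. In our setting, such integrability arguments lead to the threshold $2p=d$. The iteration threshold turns out to be $2p=d+1$. Bounds with little or no dependence on $n$ are also known for different methods, which select or reweight constraints through leverage scores [9, 17].

Section 2 describes the problems and the algorithm. Section 3 collects properties of the discretization. Section 4 contains the upper bound, the lower bound and the examples, and Section 5 gives some closing remarks.

## 2. THE PRIMAL-DUAL ALGORITHM

Let $T$ be a compact smooth $d$-dimensional submanifold, without boundary, of a Euclidean space. It need not be connected. Let $a:T\to\mathbb R^m$ and $c:T\to\mathbb R$ be of class $C^2$, put $s_y=c-a^Ty$, and consider

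$$\max\{b^Ty:\ s_y(\omega)\ge0\text{ for all }\omega\in T\}.\tag{SI}$$

Throughout, (SI) is assumed to be *regular*. By this we mean the following standard nondegeneracy conditions (cf. [6]).

- **(R1)** There is a $\bar y$ with $s_{\bar y}>0$ on $T$.
- **(R2)** There is a feasible $y^*$ whose slack $s^*$ vanishes exactly at $\omega_1^*,\dots,\omega_k^*$, $k\ge1$, and has a positive definite Hessian at each of these *contact points*.
- **(R3)** The vectors $a(\omega_j^*)$ are linearly independent, and $b=\sum_j\lambda_ja(\omega_j^*)$ with all $\lambda_j>0$.
- **(R4)** If $a^Tz$ and its gradient vanish at all contact points, then $z=0$.

For feasible $y$ we have $b^T(y^*-y)=\sum_j\lambda_js_y(\omega_j^*)\ge0$. Equality forces $s_y$ and its gradient to vanish at the contact points. Hence, by (R4), $y^*$ is the unique optimal solution.

Given $n$ points of $T$, let $\langle f\rangle$ be the average of $f$ over them, and put $\langle f;S\rangle=\langle f1_S\rangle$. Fix $K\ge1$. The points form a *mesh of width* $h$ if the closed balls of $T$ satisfy

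$$K^{-1}r^d\le\langle1;B(\omega,r)\rangle\le Kr^d,\qquad \omega\in T,\ h\le r\le1.\tag{2}$$

Every ball of radius $h$ then contains a mesh point, and $N:=nh^d\ge1/K$. A family of meshes is *quasi-uniform* if $N$ is bounded.

Imposing the constraints of (SI) only on the mesh gives a problem of the form (D). We multiply the variables of (P) by $n$. A pair $(x,s)$ of functions on the mesh is then *strictly feasible* if

$$\langle ax\rangle=b,\qquad s=s_y\text{ for some }y,\qquad x>0,\quad s>0,$$

and its duality gap is $\langle xs\rangle$. Fix $p\ge1$ and define

$$g(s)=s(s+h^2)^{p-1},\qquad \kappa=\frac{sg'(s)}{g(s)}\in[1,p],\qquad v=\sqrt{\frac{x\,g(s)}\mu}.$$

The $\mu$-center is the pair with $v=e$, the all-one vector.

Let $\psi\in C^2(0,\infty)$ satisfy

$$\psi(1)=\psi'(1)=0,\quad \psi''>0,\quad t\psi''(t)-\psi'(t)>0,\quad \psi(0+)=\psi(\infty)=\infty.\tag{3}$$

The kernel (1) has these properties [7, Lemma 2], and so does the logarithmic kernel. Put $\Psi(v)=n\langle\psi(v)\rangle$. The search direction is defined by

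$$\langle a\Delta x\rangle=0,\qquad \Delta s=-a^T\Delta y,\qquad \frac{\Delta x}x+\kappa\frac{\Delta s}s=\rho:=-\frac{\psi'(v)}v.\tag{4}$$

For $p=1$ this is the direction of [7]. For every $p$, it is found from the single $m\times m$ system

$$\langle(\kappa x/s)\,aa^T\rangle\,\Delta y=-\langle x\rho a\rangle .$$

Fix $\Gamma>1$, and let $\mathcal N$ be the set of strictly feasible pairs with $\max v\le\Gamma\min v$. This set does not depend on $\mu$. A step size $\alpha\in(0,1]$ is *safeguarded* if the new pair lies in $\mathcal N$ and $\Psi$ does not increase. The *line search* returns a safeguarded step that achieves at least half of the best decrease of $\Psi$ among such steps.

**Algorithm 1**

```
Input: accuracy ε > 0; update parameter 0 < θ < 1; threshold τ > 0;
       μ = 1 and a pair (x, s) in 𝒩 with Ψ(v) ≤ τ.
while μ ≥ ε^p do
    μ := (1 − θ)μ;
    while Ψ(v) > τ do
        solve (4) and choose a safeguarded step size α;
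        (x, y, s) := (x, y, s) + α(Δx, Δy, Δs);
    end
end
```

We count inner iterations. The notation $F\lesssim G$ means $F\le CG$, and $F\asymp G$ means $F\lesssim G\lesssim F$. Constants may depend on (SI), $K,p,\psi,\theta,\Gamma$ and on other quantities declared fixed. They never depend on $n,h,\mu$ or $\varepsilon$. The width $h$ is always assumed to be below a sufficiently small constant.

## 3. PROPERTIES OF THE DISCRETIZED PROBLEM

This section describes the strictly feasible pairs for which

$$M:=\max x\,g(s)$$

is bounded or small. We begin with two consequences of (2).

**Lemma 1.** *(a) Let $r$ be the distance to a given point of $T$, let $\beta>0$ be fixed, and let $h\le\sigma\le\eta\le1$. Then*

$$\langle(\sigma+r)^{-\beta};r\le\eta\rangle\lesssim\begin{cases}\sigma^{d-\beta},&\beta>d,\\ \log(2\eta/\sigma),&\beta=d,\\ \eta^{d-\beta},&\beta<d.\end{cases}$$

*(b) For all $z\in\mathbb R^m$, one has $\langle(a^Tz)^2\rangle\gtrsim|z|^2$. In particular, (4) has a unique solution.*

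**Proof.** The ball $r\le\sigma$ contributes $O(\sigma^{d-\beta})$, and the shell $2^{i-1}\sigma<r\le2^i\sigma$ contributes $O((2^i\sigma)^{d-\beta})$. Summation gives (a).

By (R4), $\max_T|a^Tz|$ is a norm of $z$. Since $a^Tz$ has Lipschitz constant $O(|z|)$, we have $|a^Tz|\gtrsim|z|$ on a ball of fixed radius. Now (2) gives (b). ∎

**Lemma 2.** *(a) For every $\eta>0$ there is an $\eta'>0$ with the following property. If $h\le\eta'$, $s_y\ge0$ on the mesh and $|y-y^*|\ge\eta$, then $b^T(y^*-y)\ge\eta'|y-y^*|$.*

*(b) Every strictly feasible pair with $M\lesssim1$ satisfies*

$$\langle x\rangle\lesssim1,\qquad |y|\lesssim1,\qquad\langle xs\rangle\lesssim M^{1/p}.$$

*Moreover, $y\to y^*$ uniformly as $M,h\to0$.*

**Proof.** Since $y^*$ is the unique optimum, the continuous function

$$y\mapsto\max\{b^T(y^*-y),\,-\min_Ts_y\}$$

has a positive minimum on the sphere $|y-y^*|=\eta$. If $y$ lies on this sphere and $s_y\ge0$ on the mesh, the second entry is at most $O(h)$. This proves (a) on the sphere. Convexity extends it to the exterior.

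For (b), the inequality $xs^p\le M$ and Hölder's inequality give $\langle xs\rangle\le M^{1/p}\langle x\rangle^{1-1/p}$. By (a), $b^Ty$ is bounded above. Hence

$$\langle x\rangle\lesssim\langle xs_{\bar y}\rangle=\langle xs\rangle+b^T(y-\bar y)\lesssim\langle x\rangle^{1-1/p}+1.$$

This gives the bounds on $\langle x\rangle$ and $\langle xs\rangle$. Finally, $b^T(y^*-y)=\langle xs\rangle-\langle xs^*\rangle\le\langle xs\rangle$, so the claims about $y$ follow from (a). ∎

Fix small disjoint balls $B_j$ centered at the contact points. By (R2), for $y$ near $y^*$ the function $s_y$ has a unique minimizer $\omega_j(y)$ in $B_j$. It is a critical point, and it tends to $\omega_j^*$ as $y\to y^*$. Put

$$\delta_j=s_y(\omega_j(y)),\qquad \sigma_j^2=h^2+\max\{\delta_j,0\}.$$

Let $r(\omega)=|\omega-\omega_j(y)|$ on $B_j$, and $r=1$ outside the balls. Uniformly for $y$ near $y^*$,

$$s_y-\delta_j\asymp r^2\ \text{ on }B_j,\qquad s_y\asymp1\ \text{ outside the balls}.\tag{5}$$

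By (R4) and continuity, every function $u=a^Tz$ satisfies

$$|z|\lesssim\sum_j\big(|u(\omega_j(y))|+|\nabla u(\omega_j(y))|\big).\tag{6}$$

We call a mesh point *tight* if $s<h^2$ there, and *loose* otherwise. At loose points, $s\asymp s+h^2$.

**Lemma 3.** *For strictly feasible pairs with $M$ and $h$ sufficiently small, the following hold.*

1. *One has $\delta_j\ge-Ch^2$, and $s+h^2\asymp(\sigma_j+r)^2$ at the mesh points of $B_j$.*
2. *Every tight point lies in some $B_j$ and has $r\lesssim h$. For that $j$, one has $\delta_j<h^2$.*
3. *The masses $X_j:=\langle x;B_j\rangle$ tend to $\lambda_j$ uniformly as $M,h\to0$.*

**Proof.** By Lemma 2, $y$ is near $y^*$. Some mesh point lies within distance $h$ of $\omega_j(y)$, and its slack is positive. Hence (5) gives $\delta_j\ge-Ch^2$.

The second claim of part 1 is immediate from (5) if $\delta_j\ge0$. If $\delta_j<0$, it follows from $0<s\lesssim r^2\lesssim s-\delta_j\lesssim s+h^2$. Part 2 follows from part 1 and (5).

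The mass of $x$ outside the balls is $O(\langle xs\rangle)$, and $\langle xr^2;B_j\rangle\lesssim\langle x(s+h^2)\rangle$. Both tend to zero by Lemma 2. By the Cauchy–Schwarz inequality, so does $\langle xr;B_j\rangle$. Thus $b=\sum_jX_ja(\omega_j^*)+o(1)$, and (R3) gives part 3. ∎

## 4. ANALYSIS OF THE ALGORITHM

We first bound the relative size of the search direction and the decrease of $\Psi$. We then derive the upper and lower iteration bounds.

### 4.1. The search direction and the step size

**Lemma 4.** *Let $\bar\tau$ be fixed and $\tau\le\bar\tau n$. Throughout Algorithm 1, one has $v\asymp1$ in every coordinate and $\Psi(v)\lesssim n$.*

**Proof.** If $\Psi(v)\lesssim n$, then $\psi$ is bounded at some coordinate of $v$. By (3), that coordinate is bounded above and away from zero. For a pair in $\mathcal N$, the same is then true of every coordinate.

This applies just before each update of $\mu$. The update divides $v$ by $\sqrt{1-\theta}$, so $\Psi(v)\lesssim n$ also holds after it. Safeguarded steps do not increase $\Psi$. ∎

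The next lemma is the main estimate behind the upper bound. For $p=1$, orthogonality alone would give only $|\Delta s/s|\lesssim\sqrt n$.

**Lemma 5.** *Let $2p\ge d+1$. Put $\Lambda=1$ if $2p>d+1$, and $\Lambda=1+\log(1/\max\{h,\mu\})$ if $2p=d+1$. At every strictly feasible pair with $v\asymp1$ and $\mu\le1$,*

$$\max|\Delta s/s|\lesssim\sqrt N\,\Lambda .$$

**Proof.** Write $z=-\Delta y$, $u=\Delta s=a^Tz$, $q=u/s$ and $w=(s+h^2)^{1-p}$. From (4),

$$0=\langle\Delta x\,\Delta s\rangle=\langle xs(\rho-\kappa q)q\rangle .$$

Since $xs=\mu v^2w$ and $|\rho|\lesssim1$, we obtain

$$\langle wq^2\rangle\lesssim\langle w|q|\rangle.\tag{7}$$

Let $\mu_1>0$ be a constant small enough for the argument in Case 1.

**Case 1: $\mu\le\mu_1$.** Put $\sigma=\max\{h,\mu^{1/(2p-d)}\}$. We first show that $\sigma_j\asymp\sigma$ for all $j$. By Lemma 3, $X_j\asymp1$.

On $B(\omega_j(y),\sigma_j)$ we have $x\gtrsim\mu\sigma_j^{-2p}$. Hence $1\gtrsim\mu\sigma_j^{d-2p}$ by (2), and so $\sigma_j\gtrsim\sigma$. If $\sigma_j^2\le2h^2$, then $\sigma_j\lesssim\sigma$ is clear. Otherwise $B_j$ has no tight point, and Lemma 1 gives $1\lesssim X_j\lesssim\mu\sigma_j^{d-2p}$, which again yields $\sigma_j\lesssim\sigma$. Thus

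$$s+h^2\asymp(\sigma+r)^2\quad\text{on the whole mesh},\tag{8}$$

and tight points can exist only when $\sigma\asymp h$.

Put $W=\sigma^{d+2-2p}$, and define $Q\ge0$ by $\langle wq^2\rangle=Q^2W$. Let $u_j$ and $G_j$ be the value and the gradient of $u$ at $\omega_j(y)$. Follow a geodesic from $\omega_j(y)$ for length $3\sigma$, in the direction $G_j$ if $u_j\ge0$ and $-G_j$ otherwise (in any direction if $G_j=0$). On the ball of radius $\sigma$ about its end point, Taylor's formula gives

$$|u|\ge|u_j|+\sigma|G_j|-C|z|\sigma^2 .$$

On the same ball, $wq^2\ge u^2(s+h^2)^{-1-p}\gtrsim u^2\sigma^{-2-2p}$. By (2) and the definition of $Q$, some mesh point of the ball has $|u|\lesssim Q\sigma^2$. Therefore

$$|u_j|+\sigma|G_j|\lesssim(Q+|z|)\sigma^2.$$

Now (6) gives $|z|\lesssim(Q+|z|)\sigma$. Since $\sigma$ is small, $|z|\lesssim Q\sigma$. Consequently $|u_j|\lesssim Q\sigma^2$, and $|u|\lesssim Q\sigma(\sigma+r)$ on $T$. By (8),

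$$|q|\lesssim\frac{Q\sigma}{\sigma+r}\quad\text{at loose points}.\tag{9}$$

Since $2p-1\ge d$, Lemma 1 yields

$$\langle w|q|;\text{loose}\rangle\lesssim Q\sigma\langle(\sigma+r)^{1-2p}\rangle\lesssim QW\Lambda .$$

At tight points $w\asymp h^{2-2p}$ and $r\lesssim h$, so $\langle w;\text{tight}\rangle\lesssim W$. The Cauchy–Schwarz inequality then gives $\langle w|q|;\text{tight}\rangle\lesssim QW$.

Substituting both estimates into (7), we get $Q\lesssim\Lambda$. By (9), $|q|\lesssim\Lambda$ at loose points. At a tight point, $wq^2/n\le Q^2W$ gives $q^2\lesssim nh^dQ^2\lesssim N\Lambda^2$.

**Case 2: $\mu>\mu_1$.** Let $\omega_0$ minimize $s_y$ on $T$, and let $\sigma_0^2$ be $h^2$ plus the smallest slack on the mesh. Since $y$ is bounded and $\nabla s_y(\omega_0)=0$, we have $s+h^2\lesssim\sigma_0^2$ on $B(\omega_0,\sigma_0)$.

If $\sigma_0\le1$, then $1\gtrsim\langle x\rangle\gtrsim\mu_1\sigma_0^{d-2p}$. Thus $\sigma_0\gtrsim1$ in any case, and for small $h$ we get $s\asymp1$ on the mesh. Lemma 1(b) and (7) now give $|z|^2\lesssim|z|$, so $|q|\lesssim1$. ∎

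**Lemma 6.** *Let $\bar\tau>0$ be fixed. Suppose that $(x,s)\in\mathcal N$, $v\asymp1$, $\Psi(v)>\bar\tau n$ and $|\Delta s|\le Ls$, where $L\ge1$. Then some safeguarded step decreases $\Psi$ by $\gtrsim n/L^2$.*

**Proof.** By (4), $|\Delta x|\lesssim Lx$. If $\alpha L$ is small, the new pair is therefore strictly feasible. With $q=\Delta s/s$,

$$\log\frac{g(s+\alpha\Delta s)}{g(s)}=\log(1+\alpha q)+(p-1)\log\Big(1+\frac{\alpha qs}{s+h^2}\Big)=\alpha\kappa q+O(\alpha^2L^2).$$

Define $f$ by $f(\log t)=\psi'(t)/(2t)$. The last equation of (4) gives

$$\log v_+=\log v-\alpha f(\log v)+O(\alpha^2L^2).\tag{10}$$

By (3), $f'(\log t)=(t\psi''(t)-\psi'(t))/(2t)$ lies between two positive constants on an interval containing all coordinates of $v$. Call the lower constant $\gamma_0$. For small $\alpha$, the map $\zeta\mapsto\zeta-\alpha f(\zeta)$ is then a contraction with factor $1-\gamma_0\alpha$. Hence

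$$\log\frac{\max v_+}{\min v_+}\le(1-\gamma_0\alpha)\log\Gamma+O(\alpha^2L^2).$$

Taylor's formula and (10) also give

$$\langle\psi(v_+)\rangle\le\langle\psi(v)\rangle-\frac\alpha2\langle\psi'(v)^2\rangle+O(\alpha^2L^2).$$

By strong convexity on compact intervals, $\langle\psi'(v)^2\rangle\gtrsim\langle\psi(v)\rangle>\bar\tau$. Take $\alpha$ to be a sufficiently small constant multiple of $L^{-2}$. Then the new pair lies in $\mathcal N$, and $\langle\psi(v)\rangle$ decreases by $\gtrsim\alpha$. ∎

### 4.2. Iteration bound for $2p\ge d+1$

**Theorem 7.** *Let (SI) be regular, $2p\ge d+1$, and $\tau=\bar\tau n$ with $\bar\tau>0$ fixed. On every sufficiently fine mesh, and for every $\varepsilon\in(0,\frac12]$, Algorithm 1 with the line search stops with duality gap $O(\varepsilon)$. Its number of iterations is*

$$O\Big(N\log\frac1\varepsilon\Big)\quad\text{if }2p>d+1,$$

$$O\Big(N\log^2\big(\min\{n,1/\varepsilon\}\big)\log\frac1\varepsilon\Big)\quad\text{if }2p=d+1.$$

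*On quasi-uniform meshes, $N=O(1)$.*

**Proof.** There are $O(\log(1/\varepsilon))$ updates of $\mu$. After each of them, $\Psi\lesssim n$ by Lemma 4. By Lemmas 5 and 6, $O(N\Lambda^2)$ inner iterations restore $\Psi\le\tau$.

Since $\mu\ge(1-\theta)\varepsilon^p$ and $h^{-d}\le Kn$, we have $\Lambda\lesssim\log\min\{n,1/\varepsilon\}$. At termination $M\lesssim\mu<\varepsilon^p$, and Lemma 2 bounds the gap. ∎

The theorem does not require $\varepsilon$ to exceed the discretization error, nor the discretized problem to be nondegenerate.

### 4.3. Lower bound for $2p<d+1$

In this subsection $2p<d+1$. We fix a sequence of meshes with $h\to0$ whose empirical measures converge weakly to a measure $\nu$. By (2), $\nu(B(\omega,\eta))\asymp\eta^d$ for $\eta\le1$. On the subspace

$$Z=\{z:\ a(\omega_j^*)^Tz=0\text{ for all }j\}$$

we define the *drift*

$$F(z)=\int_T\frac{a^Tz}{(s^*)^p}\,d\nu .$$

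Near a contact point the integrand is $O(|\omega-\omega_j^*|^{1-2p})$, so the integral converges.

A nonzero drift requires $k<m$. When $k<m$, it can be obtained by an arbitrarily small perturbation. Indeed, take $0\ne z\in Z$, and add to $c$ a positive multiple of a smooth nonnegative bump, supported away from the contact points in a region where $a^Tz$ has one strict sign. Regularity is preserved, and $F(z)$ changes strictly monotonically with the multiple.

Put

$$D(y)=\max_j|\omega_j(y)-\omega_j^*|,\qquad I(h)=\begin{cases}1,&2p<d,\\ \log(1/h),&2p=d,\\ h^{d-2p},&2p>d.\end{cases}$$

For $u=a^Tz$, let $\tilde u=u-u(\omega_j(y))$ on $B_j$, and $\tilde u=u$ outside the balls. Then $|\tilde u|\lesssim|z|r$. Whenever Lemma 3 applies, the identity $b^Tz=\langle xu\rangle$ gives

$$b^Tz=\sum_jX_j\,u(\omega_j(y))+\langle x\tilde u;\text{loose}\rangle+O(h|z|),\tag{11}$$

where the last term accounts for the tight points. At loose points,

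$$x\lesssim M(h+r)^{-2p},\qquad |x\tilde u|\lesssim M|z|(h+r)^{1-2p}.\tag{12}$$

**Lemma 8.** *There is a constant $\gamma_1>0$ such that every strictly feasible pair with $M\le\gamma_1/I(h)$ has a tight point in each $B_j$ and satisfies $D(y)\lesssim M+h$.*

**Proof.** If $B_j$ has no tight point, then (12) and Lemma 1 give $X_j\lesssim MI(h)\le\gamma_1$. For small $\gamma_1$ this contradicts part 3 of Lemma 3. So every $B_j$ has a tight point, and $|\delta_j|\lesssim h^2$.

Take $z=y-y^*$, so that $u=s^*-s_y$, and write $D=D(y)$. By (R3) and (5),

$$b^Tz=-\sum_j\lambda_js_y(\omega_j^*)\le Ch^2-C^{-1}D^2 .$$

On the other hand, $u(\omega_j(y))\ge-\delta_j\ge-h^2$. Since $2p-1<d$, it follows from (11), (12) and Lemma 1 that

$$b^Tz\ge-Ch^2-C(M+h)|z|.$$

Finally, (R4) gives

$$|z|\lesssim\sum_j\big(|s_y(\omega_j^*)|+|\nabla s_y(\omega_j^*)|\big)\lesssim h^2+D.$$

Together these estimates yield $D^2\lesssim h^2+(M+h)D$, which proves the lemma. ∎

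**Lemma 9.** *Suppose that $F\not\equiv0$, and fix $V\ge1$. There are $\tau_0,\gamma_2>0$ such that, on all sufficiently fine meshes of the sequence, every strictly feasible pair with*

$$\mu\le\gamma_2,\qquad M\le V\mu,\qquad\Psi(v)\le\tau_0n$$

*satisfies $\mu\lesssim D(y)+h$.*

**Proof.** Fix $z\in Z$ with $F(z)\ne0$. Put $u=a^Tz$ and

$$J=\langle v^2\tilde u/g(s);\text{loose}\rangle .$$

We have $b^Tz=0$ and $|u(\omega_j(y))|\lesssim D(y)$. Hence (11) gives $\mu|J|\lesssim D(y)+h$. It remains to show that $|J-F(z)|\le|F(z)|/2$.

Let $\chi:T\to[0,1]$ be continuous, equal to $0$ within distance $\eta$ of the contact points, and equal to $1$ at distance at least $2\eta$ from all of them. Suppose that $D(y),h\le\eta$. By (12) and Lemma 1, inserting the factor $\chi$ changes $J$ by $O(\eta^{d+1-2p})$. The same bound holds for $F(z)$. Fix $\eta$ so small that each change is at most $|F(z)|/8$.

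On the support of $\chi$, the function $s^*$ is bounded away from zero. By Lemma 2, as $\mu,h\to0$ we have $D(y)\to0$, all mesh points of this support become loose, and $\tilde u/g(s)\to u/(s^*)^p$ uniformly on it.

Next, $\psi(t)\gtrsim(t-1)^2$ on $(0,\sqrt V]$, so $\langle|v^2-1|\rangle\lesssim\sqrt{\tau_0}$. Lastly, weak convergence gives $\langle\chi u/(s^*)^p\rangle\to\int\chi u/(s^*)^p\,d\nu$. For small $\gamma_2$ and $\tau_0$ and fine meshes, these three approximations cause a total error of at most $|F(z)|/4$. ∎

The following theorem places no condition on how the search directions are computed.

**Theorem 10.** *Let (SI) be regular, $2p<d+1$ and $F\not\equiv0$, and fix $V\ge1$. There are constants $\tau_0,\gamma\in(0,1]$ and $R>1$ such that the following holds on all sufficiently fine meshes of the sequence. Let $0<\mu\le\gamma/I(h)$, and let $(x^i,s^i)$, $0\le i\le\ell$, be strictly feasible pairs such that*

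1. *the first pair has $\Psi(v)\le\tau_0n$ with respect to $\mu$;*
2. *all pairs have $M\le V\mu$, and the last has $M\le\mu/R$;*
3. *for each $i<\ell$, either $s^{i+1}\le Vs^i$, or the midpoint of the two pairs has $M\le V\mu$.*

*Then $\ell+1\gtrsim\mu/h$.*

**Proof.** Take $\tau_0\le1$ from Lemma 9, and put $\gamma=\min\{1,\gamma_1/V,\gamma_2\}$. Fix $i<\ell$ and $j$. Apply Lemma 8 to the $i$th pair or to the midpoint, according to the alternative in condition 3. In either case we find a mesh point of $B_j$ at which both $s^i$ and $s^{i+1}$ are $O(h^2)$.

By part 1 of Lemma 3, this point lies within $O(h)$ of both $\omega_j(y^i)$ and $\omega_j(y^{i+1})$. Hence $|D(y^{i+1})-D(y^i)|\lesssim h$. Applying Lemma 9 to the first pair and Lemma 8 to the last, we obtain

$$\mu\lesssim D(y^0)+h\lesssim D(y^\ell)+(\ell+1)h\lesssim\frac\mu R+(\ell+1)h .$$

The implied constants do not depend on $R$. Choosing $R$ large proves the theorem. ∎

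**Corollary 11.** *Let (SI) be regular, $2p<d+1$ and $F\not\equiv0$. There are constants $\tau_0,\gamma'>0$ and $R'>1$ such that the following hold on all sufficiently fine meshes of the sequence.*

*(a) If $\tau\le\tau_0n$ and $\varepsilon^p\le\gamma'/I(h)$, then Algorithm 1 needs $\Omega(1/(hI(h)))$ iterations, for every choice of safeguarded steps. They occur within a bounded number of consecutive updates of $\mu$.*

*(b) Let $p=1$. Consider a polygonal path of strictly feasible pairs that stays in the neighborhood*

$$\|xs/\langle xs\rangle-e\|_2\le\tfrac12$$

*and reduces the gap from at least $R'\gamma'/I(h)$ to at most $\gamma'/I(h)$. It has $\Omega(1/(hI(h)))$ segments.*

**Proof.** (a) By Lemma 4 with $\bar\tau=1$, both $v$ and $|\rho|$ are bounded throughout the run. Positivity of $x+\alpha\Delta x$ and (4) give $\alpha\kappa\Delta s/s<1+\alpha\rho$. Hence there is a constant $V\ge2$ such that $v^2\le V$ and $s+\alpha\Delta s\le Vs$ at every step.

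Take $\tau_0,\gamma,R$ from Theorem 10, and put $\gamma'=(1-\theta)\gamma/(RV)$. Some value $\mu$ of the barrier parameter lies in $((1-\theta)\gamma/I(h),\gamma/I(h)]$, and the last pair belonging to it has $\Psi\le\tau$. A bounded number of further updates brings the parameter to $\mu/(RV)$ or below, and the algorithm does not stop earlier. Theorem 10 applies to this part of the run. Since $hI(h)\to0$, the claim follows.

(b) Put $R'=\gamma/\gamma'$ and $\mu=\gamma/I(h)$. Start at the last point of the path with gap $\mu$. There $\Psi=O(1)\le\tau_0n$. From that point on, $M\le\frac32\langle xs\rangle\le V\mu$, and at the end $M\le\mu/R$. Theorem 10 applies with the midpoint alternative. ∎

Substituting $h\asymp n^{-1/d}$ gives the lower bounds in the table of Section 1. For $\varepsilon^p=\gamma'/I(h)$ we have $\log(1/\varepsilon)=O(\log n)$. So these bounds exclude every estimate that is polylogarithmic in $1/\varepsilon$ and independent of $n$.

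Part (b) covers the predictor-corrector method of Mizuno, Todd and Ye [10], which reduces the gap by a constant factor in $O(\sqrt n)$ steps. For $d=2$ and quasi-uniform meshes, it is therefore sharp up to a factor $\log n$.

### 4.4. Two examples

Let $T$ be the $d$-dimensional torus with angles $\xi_1,\dots,\xi_d$, and put $E=\sum_i(1-\cos\xi_i)$. On uniform grids, consider

$$\max\{y_1:\ y_1+y_2\sin\xi_1\le(2+\sin\xi_1)E(\xi)\}.$$

This problem is regular, with $y^*=0$ and the single contact point $\xi=0$. For $2p<d+1$, the symmetry $\xi\mapsto-\xi$ gives

$$F((0,1))=\frac12\int\frac{\sin\xi_1}{E^p}\Big[(2+\sin\xi_1)^{-p}-(2-\sin\xi_1)^{-p}\Big]d\nu<0 .$$

Take $\tau=\bar\tau n$ with $\bar\tau$ small, and use the line search. With $p=1$, Algorithm 1 takes $O(\log^3(1/\varepsilon))$ iterations on the circle. On the two-dimensional torus it takes $\Omega(\sqrt n/\log n)$ iterations once $\varepsilon$ is below a small multiple of $1/\log n$. With $p=2$, it takes $O(\log(1/\varepsilon))$ iterations in both cases.

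The second example is random and has no redundant constraints.

**Corollary 12.** *Let $\xi^1,\xi^2,\dots$ be independent points of the unit sphere in $\mathbb R^3$, with density $1+\xi_1/2$ relative to normalized area. Consider*

$$\max\{y_3:\ (\xi^i)^Ty\le1,\ i=1,\dots,n\},$$

*and put $h=(C_0\log n/n)^{1/2}$ with $C_0$ a large constant. Almost surely, the following hold for all large $n$.*

1. *For $p=1$, both parts of Corollary 11 apply, with $I(h)\asymp\log n$, and give the lower bound $\Omega(\sqrt n/\log^{3/2}n)$.*
2. *For $p=2$, $\tau=\bar\tau n$ and $\varepsilon\le\frac12$, Algorithm 1 with the line search takes $O(\log n\log(1/\varepsilon))$ iterations.*

**Proof.** The underlying problem has $a(\xi)=\xi$, $c=1$ and $b=y^*=(0,0,1)$. Since $s^*=|\xi-b|^2/2$, it is regular with one contact point. For $p=1$, symmetry shows that $F((1,0,0))$ is the spherical mean of $\xi_1^2/(2(1-\xi_3))$, which is positive. The empirical measures converge weakly almost surely.

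It remains to verify (2). Take an $h/2$-net of $O(h^{-2})$ points, and the balls about them with radii $2^ih/4\le4$, $i\ge0$. Each ball contains $\gtrsim C_0\log n$ sample points in expectation. For large $C_0$, Chernoff's bound shows that, with probability at least $1-n^{-2}$, all these counts are within a factor two of their expectations.

Every ball of radius $r\in[h,1]$ contains one of these balls with radius at least $r/4$, and lies in one with radius at most $4r$. By the Borel–Cantelli lemma, (2) holds with a fixed $K$ for all large $n$. Since $N=C_0\log n$, Corollary 11 and Theorem 7 give the claims. ∎

These instances are well conditioned. For large $n$, perturbing every constraint vector and right-hand side by at most $1/4$ leaves the feasible region bounded, with the origin in its interior.

## 5. CONCLUSION

For quasi-uniform discretizations of a regular semi-infinite program on a closed manifold, the safeguarded large-update method has an iteration bound that is independent of $n$ and polylogarithmic in $1/\varepsilon$ when $2p\ge d+1$. When $2p<d+1$, the drift is nonzero and $\tau/n$ is small, it needs a power of $n$ iterations. The threshold is the same for all kernels satisfying (3). Thus a simple pole in the proximity function, as in (1), gives such a bound in general only for $d=1$, whereas the same pole in the barrier defining the path gives it for $d\le3$.

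The lower bound does not cover steps that let individual complementarity products become arbitrarily large relative to $\mu$. It also remains open whether the exponent $1/d$ is attained for $p=1$ and $d\ge3$, and what the threshold is for index sets with boundary.
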